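# On verifying expectations under every error tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

In public observation logic (POL), a world is discarded as soon as the observations depart from its regular expectation. We let every world of a finite model tolerate $k$ errors, counted by Hamming or Levenshtein distance, and ask for which $k$ a given formula is true. We call this set of numbers a *tolerance spectrum*. We prove that, as the finite alphabet, the model and the formula vary, the spectra are exactly the sets definable with bounded quantifiers from relations that Petri nets accept by runs of linear length. When starred boxes and starred diamonds are not nested in one another, the spectra are exactly the ultimately periodic sets, and they can be computed. One such nesting suffices to obtain the primes, and to make truth under all tolerances undecidable. Moreover, a set $A$ of numbers is context-sensitive in binary if and only if $\{m^c : m\in A\}$ is a spectrum for some integer $c\ge1$.

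## 1 Introduction

An agent who compares observations with expectations has to decide how many mismatches to forgive. Here are two instances.

- A drone that looks for water is expected to fly up and right. One that looks for power is expected to fly down and left. An observer who forgives too little will discard the true explanation after a gust of wind. One who forgives too much will keep both explanations.
- A receiver knows which sequences of signals each decision of the sender can produce. Since the channel is noisy, she considers a decision possible as long as at most $k$ corrupted signals would account for what she has heard.

Public observation logic [2] describes the knowledge that comes from such comparisons. Chakraborty, Ghosh, Ghosh and Schwarzentruber [1] proved that its model checking problem is PSPACE-complete. The drone is their application, and their expectations for water and power allow at most one wrong move. For any other fixed allowance, one can rewrite the model and run their algorithm again. We ask how the verdict depends on the allowance:

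*For which numbers $k$ of forgiven errors does a formula hold, and what can the set of these numbers look like?*

One might expect a threshold or an interval. In fact the answer depends sharply on the nesting of the modalities that contain a Kleene star (Figure 1).

- The *alternation-free* fragment does not nest starred boxes and starred diamonds in one another. It contains the Word, Star-Free and Existential fragments of [1]. Here the verdict is eventually periodic in $k$, and all tolerances can be verified at once.
- With *one alternation*, a finite model can use its tolerance as the input of a Turing machine. Truth under all tolerances is undecidable already for a formula $[\Sigma^*](\chi_1\to\langle\Sigma^*\rangle\chi_2)$ with fixed epistemic formulas $\chi_1,\chi_2$.
- For the *full language*, we characterize the possible sets exactly.

| Formulas | Spectra | Truth for some $k$, for all $k$ |
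|---|---|---|
| Alternation-free | exactly the ultimately periodic sets (Th. 2) | decidable (Th. 2) |
| One alternation | the context-sensitive sets, up to $m\mapsto m^c$ (Cor. 4) | undecidable (Th. 5) |
| Full language | exactly the Petri-rudimentary sets (Th. 1) | undecidable (Th. 5) |

*Figure 1: Results for finite models under Hamming or Levenshtein distance. The alphabet is part of the model.*

**Outline.** Section 2 gives the definitions. Section 3 states the results and explains the proofs, which are given in full in the appendix. Section 4 returns to the drone, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Background and Preliminaries

### 2.1 Observations

Observations are words over a finite alphabet $\Sigma$. A regular expression $\pi$ denotes a language $\mathcal L(\pi)$, and its residue $\pi\backslash w$ denotes $\{v: wv\in\mathcal L(\pi)\}$. For $X\subseteq\Sigma$, we write $|w|_X$ for the number of positions of $w$ that carry a letter of $X$.

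Throughout, $d$ is one of two distances. The *Hamming distance* is the least number of substitutions that turn one word into another, and is $\infty$ if their lengths differ. The *Levenshtein distance* also allows insertions and deletions. Both satisfy
$$d(ww',v)=\min_{v=v'v''}\big(d(w,v')+d(w',v'')\big).\tag{1}$$
All our results hold for either choice.

### 2.2 Models and public observation logic

A *model* $\mathcal M=\langle S,\sim,V,Exp\rangle$ over $\Sigma$ has a finite set $S$ of worlds, an equivalence relation $\sim_i$ for each agent $i$, and a valuation $V$. Each world $t$ has a regular expression $Exp(t)$ with non-empty language. The world $t$ *survives* $w$ if $w$ is a prefix of a word in that language. The update $\mathcal M|_w$ keeps the surviving worlds and replaces $Exp(t)$ by $Exp(t)\backslash w$.

Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid\langle\pi\rangle\varphi .$$
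The operator $K_i$ has its usual meaning. We have $\mathcal M,s\models\langle\pi\rangle\varphi$ iff $s$ survives some $w\in\mathcal L(\pi)$ with $\mathcal M|_w,s\models\varphi$. The duals are written $\hat K_i$ and $[\pi]$.

A modality is *starred* if its expression contains a star. A formula is *alternation-free* if, in its negation normal form, no starred box is in the scope of a starred diamond, and no starred diamond is in the scope of a starred box.

**Definition 1 (Tolerance spectrum).** For $k\in\mathbb N$, the model $\mathcal M^k$ is obtained from $\mathcal M$ by replacing each $Exp(t)$ with an expression for the regular language
$$\{w : d(w,v)\le k\text{ for some }v\in\mathcal L(Exp(t))\}.$$
The *spectrum* of $\varphi$ in $(\mathcal M,s)$ is $\{k\in\mathbb N:\mathcal M^k,s\models\varphi\}$.

Thus $\mathcal M^k$ is an ordinary model, and the semantics of POL is unchanged.

### 2.3 Sets of numbers

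A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to counters that must stay non-negative. Some $r$ of its counters are inputs. It *accepts* $x\in\mathbb N^r$ if, starting in the initial state with $x$ in the inputs and $0$ elsewhere, it can reach the final state with all counters at $0$. We write $\|x\|$ for the sum of the entries of $x$.

**Definition 2 (Petri relations).** A *Petri relation* is the set of tuples accepted by a VASS. It is *short* if the VASS and a constant $C$ can be chosen so that every accepted $x$ has an accepting run of length at most $C(1+\|x\|)$.

**Definition 3 (Petri-rudimentary sets).** A set is *Petri-rudimentary* if it equals $\{k:\Phi(k)\}$, where $\Phi$ is built from short Petri relations by Boolean connectives and quantifiers $\exists x\le k+1$.

The name follows that of the *rudimentary* sets, which are defined by bounded quantification from $x+y=z$ and $xy=z$.

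A set of numbers is *context-sensitive* if its set of binary expansions is. Equivalently, it is accepted in nondeterministic linear space [4]. This class is closed under complement [5, 6].

Hauschildt and Jantzen [3] proved that one-letter Petri net languages, with silent transitions and acceptance by a final marking, are effectively regular. We use their theorem in the following form.

**Fact [3].** *Every Petri relation $A\subseteq\mathbb N$ is ultimately periodic, and a description of $A$ as a finite union of arithmetic progressions and singletons can be computed from a VASS for it.*

## 3 Spectra and complexity results

Our main result is the following characterization.

**Theorem 1.** *A set $A\subseteq\mathbb N$ is a spectrum if and only if it is Petri-rudimentary. Every spectrum can be obtained with one agent.*

In particular, the two distances give the same class of spectra. This class contains all rudimentary sets, since $x+y=z$, $z\le xy$ and $z+1\le xy$ are short Petri relations (Lemma 6).

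**From formulas to Petri nets:** An updated model $\mathcal M^k|_w$ is described by a vector of error counts, on which letters act by min-plus matrices. Any letter can be read as any other at finite cost, so these matrices all have their finite entries in the same positions. It follows that a VASS can certify the exact effect of a word on a vector. It also follows that the entries are almost monotone in time, which makes the certificates short. Each observation modality then becomes a bounded quantifier.

**From Petri nets to formulas:** The distance from $w$ to $(\Sigma\setminus X)^*(\Sigma\setminus Y)^*$ is the minimum of $|u|_X+|v|_Y$ over all splittings $w=uv$. The disappearance of a world with this expectation is therefore a statement about every prefix of $w$. We use it to say that a counter never became negative.

**The alternation-free fragment:** Without alternation, negation can be postponed until $k$ is the only variable left. The Fact then applies.

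**Theorem 2.** *The spectra of alternation-free formulas are exactly the ultimately periodic sets. The spectrum can be computed from the pointed model and the formula. Hence truth for some $k$ and truth for all $k$ are decidable for this fragment.*

**One alternation:** Consider the two-agent formulas
$$\chi_j:=K_1\big(p_j\to(q\leftrightarrow\hat K_2 r)\big),\qquad \theta:=\langle\Sigma^*\rangle\big(\chi_1\wedge[\Sigma^*]\neg\chi_2\big).$$
The formula $\theta$ depends only on the alphabet. Its diamond can certify inequalities $z\le xy$, and its box can exclude $z+1\le xy$. The resulting exact products allow a VASS to simulate zero tests.

**Theorem 3.**

*(a) Every spectrum is context-sensitive.*

*(b) Let $\epsilon>0$. Suppose that a nondeterministic Turing machine accepts $A\subseteq\mathbb N$, on $n$-bit inputs, simultaneously in space $O(n)$ and time $O(2^{(1-\epsilon)n})$. Then $A$ is the spectrum of $\theta$ in some pointed model.*

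For example, trial division shows that there is a pointed model in which $\theta$ holds exactly when the tolerance is prime. The gap between (a) and (b) closes once numbers are raised to a power.

**Corollary 4.** *For $A\subseteq\mathbb N$, the following are equivalent:*

1. *$A$ is context-sensitive;*
2. *$\{m^c:m\in A\}$ is a spectrum for some integer $c\ge1$;*
3. *$\{m^c:m\in A\}$ is a spectrum of $\theta$ for every sufficiently large integer $c$.*

*Moreover, there is a fixed pointed model $(\mathcal M,s)$ for which deciding $\mathcal M^k,s\models\theta$, given $k$ in binary, is PSPACE-complete.*

**Theorem 5.** *Given an alphabet and a pointed model $(\mathcal M,s)$ over it, the problem whether $\mathcal M^k,s\models\theta$ for some $k$ is $\Sigma^0_1$-complete. The problem whether $\mathcal M^k,s\models[\Sigma^*](\chi_1\to\langle\Sigma^*\rangle\chi_2)$ for all $k$ is $\Pi^0_1$-complete.*

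## 4 Application

Let $\Sigma=\{\mathsf R,\mathsf U,\mathsf L,\mathsf D\}$ be the moves of the drone. Take the two worlds of the drone model in [1] that agent $b$ cannot distinguish, and remove their built-in allowance. The actual world satisfies $water$ and expects $(\mathsf R+\mathsf U)^*$. The other satisfies $power$ and expects $(\mathsf L+\mathsf D)^*$. Tolerance $1$ gives back the expectations used in [1].

Suppose that $w$ has $i$ moves right or up, and $j$ moves left or down. The first world survives iff $j\le k$, and the second survives iff $i\le k$. So $\langle w\rangle K_b\,water$ holds exactly when
$$j\le k<i.\tag{2}$$

**Example 1 (a fixed plan).** The spectrum of $\langle\mathsf{RRLR}\rangle K_b\,water$ is $\{1,2\}$. The plan fails both for an observer who is too strict and for one who is too lenient.

**Example 2 (planning).** The spectrum of $\langle\Sigma^4\rangle K_b\,water$ is $\{0,1,2,3\}$. That of $\langle\Sigma^*\rangle K_b\,water$ is $\mathbb N$.

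**Example 3 (planning with a flight pattern).** The spectrum of $\langle(\mathsf{RRLL})^*\mathsf R\rangle K_b\,water$ is the set of even numbers. Thus the verdict need not stabilize, even in this small model.

## 5 Related work

**Public observation logic.** POL was introduced in [2]. The closest earlier result is the model checking theorem of [1], which handles one tolerance at a time. The subsequent papers [7, 8] concern satisfiability. To our knowledge, tolerance spectra have not been studied before.

**Distances to regular languages.** Computing such distances by a recurrence over the states of an automaton goes back to Wagner [9]. For the regularity of neighbourhoods, see [10]. Bounded repair [11] asks whether one language lies within some fixed distance of another. Model measuring [12] asks how far a system can be perturbed before a specification fails. In both cases the answer is a threshold. Knowledge in POL requires one world to survive while others disappear, and so it is not monotone in $k$. Comparing arbitrary min-plus automata is undecidable [13], which explains why Theorem 2 needs the special shape of our matrices.

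**Petri nets.** Besides the theorem of [3], we borrow three ideas. The use of potentials to bound path weights from below is the standard duality for shortest paths. The use of weak multiplication together with a negated reachability condition comes from the undecidability proofs of Rabin and Hack [14]. The simulation of zero tests from an exact product is due to Czerwiński, Lasota, Lazić, Leroux and Mazowiecki [15].

Draghici, Haase and Ryzhikov [16] show that fixed VASS express arithmetic on initial segments of $\mathbb N$, and can have PSPACE-hard reachability problems. Their reductions supply suitably prepared initial counter values. In our setting the only input is $k$, and the formula has to certify the auxiliary values itself.

**Spectra.** The term comes from the sets of cardinalities of finite models of first-order sentences, which Jones and Selman [17] characterized by nondeterministic exponential time. Corollary 4 is a statement of the same kind, with the tolerance in place of the cardinality.

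## 6 Conclusion

We determined which sets of tolerances POL formulas define on finite models. All tolerances can be verified together for alternation-free formulas, and this fails with one alternation.

The class of spectra lies between the rudimentary and the context-sensitive sets. Rudimentary sets belong to the polynomial hierarchy [18], so by Corollary 4 the first inclusion is strict unless that hierarchy equals PSPACE. We do not know whether the second inclusion is strict, that is, whether the exponent in Corollary 4 can always be $1$.

## References

[1] S. Chakraborty, A. Ghosh, S. Ghosh, F. Schwarzentruber. On verifying expectations and observations of intelligent agents. IJCAI 2022. arXiv:2205.00784.

[2] H. van Ditmarsch, S. Ghosh, R. Verbrugge, Y. Wang. Hidden protocols: Modifying our expectations in an evolving world. *Artificial Intelligence* 208, 2014.

[3] D. Hauschildt, M. Jantzen. Petri net algorithms in the theory of matrix grammars. *Acta Informatica* 31, 1994.

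[4] S.-Y. Kuroda. Classes of languages and linear-bounded automata. *Information and Control* 7, 1964.

[5] N. Immerman. Nondeterministic space is closed under complementation. *SIAM J. Comput.* 17, 1988.

[6] R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26, 1988.

[7] S. Chakraborty, A. Ghosh, S. Ghosh, F. Schwarzentruber. On simple expectations and observations of intelligent agents: A complexity study. KR 2023. arXiv:2306.02769.

[8] A. Ghosh, S. Ghosh, F. Schwarzentruber. Reasoning about knowledge on regular expressions is 2EXPTIME-complete. arXiv:2508.09784, 2025.

[9] R. A. Wagner. Order-n correction for regular languages. *Commun. ACM* 17, 1974.

[10] C. S. Calude, K. Salomaa, S. Yu. Additive distances and quasi-distances between words. *J. Universal Computer Science* 8, 2002.

[11] M. Benedikt, G. Puppis, C. Riveros. Bounded repairability of word languages. *J. Comput. Syst. Sci.* 79, 2013.

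[12] T. A. Henzinger, J. Otop. From model checking to model measuring. CONCUR 2013.

[13] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Int. J. Algebra Comput.* 4, 1994.

[14] M. Hack. The equality problem for vector addition systems is undecidable. *Theor. Comput. Sci.* 2, 1976.

[15] W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, F. Mazowiecki. The reachability problem for Petri nets is not elementary. *J. ACM* 68, 2021.

[16] A. Draghici, C. Haase, A. Ryzhikov. Reachability in fixed VASS: Expressiveness and lower bounds. FoSSaCS 2024.

[17] N. D. Jones, A. L. Selman. Turing machines and the spectra of first-order formulas. *J. Symbolic Logic* 39, 1974.

[18] C. Wrathall. Rudimentary predicates and relative computation. *SIAM J. Comput.* 7, 1978.

---

# Appendix

Throughout the appendix, $N$ stands for $k+1$.

## A Closure properties of Petri relations

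**Lemma 6.**

*(a) Linear equations and inequalities with integer coefficients and constants define short Petri relations. So do $z\le xy$ and $z+1\le xy$.*

*(b) Both Petri relations and short Petri relations are closed under conjunction and disjunction, and under permuting, identifying and adding variables.*

*(c) If $R(x,y)$ is a Petri relation, then so is $\exists y\,R(x,y)$. The latter is short if $R$ is short and each $x$ in the projection has a witness $y$ with $\|y\|\le C(1+\|x\|)$, for a fixed $C$.*

*The resulting VASS and constants can be computed from the given ones.*

*Proof.* A loop can move the contents of a counter into several others. If the source counter is never used again, acceptance forces the move to be complete.

(a) Write a linear equation with non-negative coefficients on both sides. Move the inputs into two counters so that these hold the two sides, and decrement the two together. For an inequality, also allow the larger side to be decremented alone.

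For $z\le xy$, use an extra counter $y'$ and repeat the following round any number of times:

1. decrement $x$;
2. loop on "decrement $y$ and $z$, increment $y'$";
3. loop on "decrement $y'$, increment $y$".

Finally, empty $x$ and $y$. In terms of the input values, there are at most $x$ rounds, and each removes at most $y$ from $z$. Conversely, if $z\le xy$, there is an accepting run with $z$ iterations of each inner loop in total. Its length is $O(1+x+y+z)$. For $z+1\le xy$, first increment $z$.

(b) For a conjunction, move the inputs into the input counters of two VASS with disjoint sets of counters, and run these one after the other. For a disjunction, first choose one of the two. The same moves permute and duplicate inputs. An unused input is emptied. The overhead is linear.

(c) Guess $y$ by initial incrementing loops. ∎

## B Every spectrum is Petri-rudimentary

### B.1 Updated models as vectors

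Fix $\mathcal M$. For each world $t$, take an automaton for $Exp(t)$ without empty transitions, with state set $Q_t$ and one initial state $\iota_t$, in which every state can reach a final state. The labels of paths from $\iota_t$ are then exactly the prefixes of expected words. We take the sets $Q_t$ disjoint.

For $p,q\in Q_t$, $w\in\Sigma^*$ and $a\in\Sigma$, put
$$f(w)(q)=\min\{d(w,v): v\text{ labels a path from }\iota_t\text{ to }q\},$$
$$\mu_a(p,q)=\min\{d(a,v): v\text{ labels a path from }p\text{ to }q\},$$
where $\min\emptyset=\infty$.

Let $Q$ be the union of the $Q_t$ and one new state $\star$. Put $\mu_a(\star,q)=0$ for all $q\in Q$, and let all remaining entries be $\infty$. Letters act on vectors $x\in\mathbb N^Q$ by
$$(x\cdot a)(q)=\min_{p\in Q}\big(x(p)+\mu_a(p,q)\big).$$
The row of $\star$ keeps all entries finite. Words act letter by letter. For a non-empty word $w$, let $\mu_w$ be the min-plus product of the matrices of its letters.

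Finally, define $f_k(w)\in\{0,\dots,N\}^Q$ by $f_k(w)(\star)=N$ and $f_k(w)(q)=\min(f(w)(q),N)$ for $q\ne\star$.

**Lemma 7.**

*(a) We have $f_k(ww')=f_k(w)\cdot w'$.*

*(b) A world $t$ survives $w$ in $\mathcal M^k$ iff $f_k(w)(q)\le k$ for some $q\in Q_t$.*

*(c) The relation $G=\{(p,q):\mu_a(p,q)<\infty\}$ does not depend on $a$.*

*Proof.* (a) By (1), $f(wa)(q)=\min_{p\ne\star}(f(w)(p)+\mu_a(p,q))$. The weights are non-negative, so capping the values $f(w)(p)$ at $N$ does not affect the result capped at $N$. The term $p=\star$ performs this last capping. Now use induction on $w'$.

(b) If $ww'$ is within distance $k$ of an expected word, then by (1) the word $w$ is within distance $k$ of one of its prefixes. Conversely, if $d(w,v')\le k$ and $v'v''$ is expected, then $d(wv'',v'v'')\le k$.

(c) Let $p,q\in Q_t$. For the Hamming distance, $\mu_a(p,q)$ is finite iff there is a transition from $p$ to $q$. For the Levenshtein distance, it is finite iff there is a path, possibly empty. The other entries do not depend on $a$. ∎

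### B.2 The effect of an observation expression

**Lemma 8.** *For every $\pi$, the relation*
$$\mathrm{Step}_\pi=\{(x,y)\in\mathbb N^Q\times\mathbb N^Q : y=x\cdot w\text{ for some }w\in\mathcal L(\pi)\}$$
*is a short Petri relation, and a VASS for it can be computed.*

*Proof.* The binary relations on $Q$ form a finite monoid. So there is $P\ge1$ such that $H=G^P$ satisfies $H\circ H=H$. Call a word of length $P$ a *block*. By Lemma 7(c), the matrix of any non-empty sequence of blocks is finite exactly on $H$. Let $W$ be the largest finite entry of the matrix of a single block.

For a fixed word $u$, the condition $y=x\cdot u$ is a positive Boolean combination of linear constraints. It is therefore short by Lemma 6. This takes care of the words of length less than $P$.

Every other word has the form $ub_1\cdots b_m$, where $P\le|u|<2P$, $m\ge0$, and the $b_j$ are blocks. By closure under disjunction, we may fix $u$. Let $\mathcal A$ be an automaton for $\pi\backslash u$.

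**Three estimates.** Write $u=u'b_0$ with $b_0$ a block. Put $z_{-1}=x\cdot u'$, and $z_j=z_{j-1}\cdot b_j$ for $0\le j\le m$. We claim that
$$z_j(q)\le z_{j'}(q)+W\qquad(0\le j\le j'\le m),\tag{3}$$
$$z_j(q)\le z_j(p)+W\qquad(0\le j\le m,\ (p,q)\in H),\tag{4}$$
$$z_{j+1}(q)\le z_j(q)+2W\qquad(0\le j<m).\tag{5}$$

For (3), we have $z_{j'}=z_{j-1}\cdot b_j\cdots b_{j'}$. So some $o$ with $(o,q)\in H$ satisfies $z_{j-1}(o)\le z_{j'}(q)$. For this $o$ we have $z_j(q)\le z_{j-1}(o)+W$.

For (4), choose $o$ with $(o,p)\in H$ and $z_{j-1}(o)\le z_j(p)$. Then $(o,q)\in H$, so $z_j(q)\le z_{j-1}(o)+W$.

For (5), choose $o$ with $(o,q)\in H$ and $z_{j-1}(o)\le z_j(q)$. Then $(o,q)\in H\circ H$, so $z_{j+1}(q)\le z_{j-1}(o)+2W$.

**The VASS.** For each map $\sigma:Q\to Q$ we define a VASS $\mathcal V_\sigma$. Its inputs are a counter $m$, a counter $e(p,q)$ for each $(p,q)\in H$, and counters $up(q)$, $down(q)$, $wt(q)$ for each $q\in Q$. Its control stores a state of $\mathcal A$ and, for each $q$, the position of a pebble that starts at $\sigma(q)$. It works in rounds, each consisting of four steps.

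1. Decrement $m$. Choose a block $b$ and advance $\mathcal A$ along $b$. Choose $\Delta\in\{-W,\dots,2W\}^Q$.
2. For each $(p,q)\in H$, check that $e(p,q)\ge W+\Delta(q)-\mu_b(p,q)$. If the right side is positive, this is done by subtracting it and adding it back. Then add $\Delta(p)-\Delta(q)$ to $e(p,q)$.
3. For each $q$, subtract $\max(\Delta(q),0)$ from $up(q)$ and $\max(-\Delta(q),0)$ from $down(q)$.
4. For each $q$, move its pebble along some $(p,p')\in H$, and subtract $\mu_b(p,p')$ from $wt(q)$.

Instead of starting a round, it may enter its final state, provided that $\mathcal A$ is in an accepting state and the pebble of each $q$ is at $q$. In the final state, the counters $e(p,q)$ can be decremented freely. Every accepting run has exactly $m$ rounds, so its length is linear in the input.

We claim that $y=x\cdot ub_1\cdots b_m$ for some blocks with $b_1\cdots b_m\in\mathcal L(\mathcal A)$ iff there are $\sigma$, a vector $z\in\mathbb N^Q$ and an input accepted by $\mathcal V_\sigma$ such that
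$$\begin{gathered}z=x\cdot u,\qquad e(p,q)=z(p)-z(q)+W\quad\text{for }(p,q)\in H,\\ y(q)=z(q)+up(q)-down(q)=z(\sigma(q))+wt(q)\quad\text{for }q\in Q.\end{gathered}\tag{6}$$

**Soundness.** Let an accepting run choose $b_j$ and $\Delta_j$ in round $j$. Put $g_j=z+\Delta_1+\dots+\Delta_j$. After $j$ rounds, the counter $e(p,q)$ holds $g_j(p)-g_j(q)+W$. The check in round $j$ therefore says that
$$g_j(q)\le g_{j-1}(p)+\mu_{b_j}(p,q).$$
By induction, $g_m\le z\cdot b_1\cdots b_m$. By (6), $y=g_m$.

On the other hand, the input $wt(q)$ is the weight of a path from $\sigma(q)$ to $q$ over $b_1\cdots b_m$. So (6) also gives $y\ge z\cdot b_1\cdots b_m$, and equality follows.

**Completeness.** Given the blocks, take $z=z_0$ and $\Delta_j=z_j-z_{j-1}$. These vectors are in the allowed range by (3) and (5). The counters $e(p,q)$ stay non-negative by (4). The checks succeed because $z_j=z_{j-1}\cdot b_j$. Let the pebble of $q$ follow a path that attains $z_m(q)$, and let $\sigma(q)$ be its first state. Take as inputs $up$, $down$ and $wt$ the totals that the run subtracts. Then (6) holds.

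**Size of the witnesses.** For given $x$, $y$ and $u$, take $m$ minimal, and fix an accepting run of $\mathcal A$. The pairs consisting of $z_j$ and the state of $\mathcal A$ after $j$ blocks are distinct, since otherwise some blocks could be removed.

Let $\hat z_j$ be the entrywise maximum of $z_0,\dots,z_j$. By (3), each entry of $\hat z_j-z_j$ lies between $0$ and $W$. The sequence $\hat z_j$ is non-decreasing and $z_m=y$, so this sequence takes at most $1+\|y\|+|Q|W$ values. Hence
$$m+1\le(1+\|y\|+|Q|W)\,(W+1)^{|Q|}\,|\mathcal A|,$$
where $|\mathcal A|$ is the number of states.

The entries of $up$, $down$ and $wt$ are at most $2Wm$. Those of $z$ and $e$ are $O(1+\|x\|)$. All witnesses in (6) thus have linear size, and Lemma 6 completes the proof. ∎

### B.3 Translating formulas

Put $\mathrm{alive}_t(x):=\bigvee_{q\in Q_t}x(q)\le k$. We define formulas $\Phi_{\varphi,t}(k,x)$. For $\top$ and for propositions, $\Phi_{\varphi,t}$ is the truth value at $t$. The translation commutes with the Boolean connectives, and
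$$\Phi_{K_i\psi,t}(k,x):=\bigwedge_{t'\sim_i t}\big(\neg\mathrm{alive}_{t'}(x)\vee\Phi_{\psi,t'}(k,x)\big),$$
$$\Phi_{\langle\pi\rangle\psi,t}(k,x):=\exists y\in\{0,\dots,N\}^Q\,\big(\mathrm{Step}_\pi(x,y)\wedge\mathrm{alive}_t(y)\wedge\Phi_{\psi,t}(k,y)\big).$$
Updating by $w$ and then by $w'$ is the same as updating by $ww'$. So Lemma 7 and induction on $\varphi$ show that, whenever $t$ survives $w$ in $\mathcal M^k$,
$$\mathcal M^k|_w,t\models\varphi\iff\Phi_{\varphi,t}(k,f_k(w)).\tag{7}$$
For fixed $w$, the condition $x=f_k(w)$ is a positive Boolean combination of linear constraints on $k$ and $x$.

*Proof of Theorem 1, from left to right.* By (7), the spectrum is defined by
$$\exists x\in\{0,\dots,N\}^Q\,\big(x=f_k(\varepsilon)\wedge\Phi_{\varphi,s}(k,x)\big).$$
All atoms are short by Lemmas 6 and 8. ∎

*Proof of Theorem 3(a).* Let $k$ have $n$ bits. The vectors $x\in\{0,\dots,N\}^Q$ with $x(\star)=N$ take $O(n)$ bits, and they are closed under the action of letters. On these vectors, $\Phi_{\varphi,t}$ can be evaluated in nondeterministic space $O(n)$, by induction on the fixed formula $\varphi$. For a diamond, guess the word letter by letter, storing only the current vector and a state of an automaton for $\pi$. For negation, use [5, 6]. The other cases are finite conjunctions and disjunctions. ∎

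*Proof of Theorem 2.* For a fixed word $w$, put
$$A(\varphi,t,w)=\{k: t\text{ survives }w\text{ in }\mathcal M^k\text{ and }\mathcal M^k|_w,t\models\varphi\}.$$

Call a formula in negation normal form *positive* if it has no starred box. For a positive formula, the translation can be written using only Petri relations, $\wedge$, $\vee$ and $\exists$. Indeed, $\neg\mathrm{alive}_t$ is a conjunction of linear constraints, and $\hat K_i$ gives a finite disjunction. An unstarred box $[\pi]\psi$ has a finite language, and can be translated as
$$\bigwedge_{v\in\mathcal L(\pi)}\exists y\,\big(y=x\cdot v\wedge(\neg\mathrm{alive}_t(y)\vee\Phi_{\psi,t}(k,y))\big).$$
By (7) and Lemma 6, $A(\varphi,t,w)$ is then a Petri relation. By the Fact, it is effectively ultimately periodic. So is
$$A(\neg\varphi,t,w)=A(\top,t,w)\setminus A(\varphi,t,w).$$

Up to equivalence, every alternation-free formula is built from positive formulas and their negations by $\wedge$, $\vee$, $K_i$, $\hat K_i$ and unstarred modalities. For each of these constructors, $A(\varphi,t,w)$ is a finite Boolean combination of sets $A(\psi,t',wv)$, where $\psi$ is $\top$ or an immediate subformula. Ultimately periodic sets are effectively closed under Boolean operations. Hence the spectrum $A(\varphi,s,\varepsilon)$ is ultimately periodic and computable.

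Conversely, let $A$ be ultimately periodic. Then $\{(\mathsf{RL})^m\mathsf R:m\in A\}$ is the language of some $\pi$. By (2), the spectrum of $\langle\pi\rangle K_b\,water$ in the model of Section 4 is $A$. ∎

## C Every Petri-rudimentary set is a spectrum

### C.1 Testing the observed word

The alphabet will contain a spare letter that belongs to none of the sets $X,Y$ below. Put
$$c_{X,Y}(w)=\min_{w=uv}\big(|u|_X+|v|_Y\big).$$
A *test* is one of the conditions
$$|w|_X\ge N+j\quad(j\in\{0,1,2\}),\qquad c_{X,Y}(w)\ge N,$$
or the negation of one of them.

**Lemma 9.** *Let $F_1,\dots,F_m$ be conjunctions of tests. One can construct a two-agent pointed model $(\mathcal M,s)$ in which $s$ survives every word and, for all $k$, $w$ and $j$,*
$$\mathcal M^k|_w,s\models\chi_j\iff w\text{ satisfies }F_j.$$
*One agent suffices if the $\chi_j$ may be replaced by other epistemic formulas.*

*Proof.* The languages $\{v:|v|_X\le j\}$ and $(\Sigma\setminus X)^*(\Sigma\setminus Y)^*$ are regular and prefix-closed. The distances from $w$ to them are $\max(0,|w|_X-j)$ and $c_{X,Y}(w)$, respectively. Indeed, each of these functions vanishes on its language and changes by at most one under an edit, which gives the lower bounds. Substituting the spare letter at the offending positions gives the upper bounds.

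Thus every unnegated test says that a world with a suitable expectation does not survive $w$ in $\mathcal M^k$. Every negated test says that such a world does survive.

For each occurrence of a test in $F_j$, create such a world, called a *sensor*, and label it $r$. Also create a *partner* world with expectation $\Sigma^*$. Label the partner $p_j$, and also $q$ if the test is negated. Add an unlabelled world $s$ with expectation $\Sigma^*$.

For agent 1, the world $s$ and all partners form one class. For agent 2, each sensor forms a class with its partner. All other classes are singletons. At a partner, $\hat K_2r$ holds iff its sensor has survived. So $q\leftrightarrow\hat K_2r$ holds there iff the test is satisfied, which proves the equivalence.

For one agent, put $s$ and all sensors in one class, and give each sensor $t$ its own proposition $r_t$. Then use conjunctions of formulas $\hat Kr_t$ and $\neg\hat Kr_t$. ∎

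The conditions $|w|_X=N$ and $|w|_X=N+1$ are conjunctions of tests. So is
$$\mathrm{Bal}(X,Y):\qquad|w|_X=|w|_Y=N,\quad\text{and }|u|_X\ge|u|_Y\text{ for every prefix }u\text{ of }w.$$
To see this, suppose that $|w|_Y=N$ and $w=uv$. Then $|u|_X+|v|_Y=N+|u|_X-|u|_Y$. So the condition on prefixes is equivalent to $c_{X,Y}(w)\ge N$.

### C.2 Testing a short Petri relation

For each bound variable $x$, we use two letters $x,\bar x$ and the condition
$$\mathrm{Range}_x:\qquad|w|_{\{x,\bar x\}}=N.$$
A word satisfying it assigns to $x$ the value $\nu_w(x)=|w|_{\{x\}}\in\{0,\dots,N\}$. The variable $k$ always denotes the tolerance.

**Lemma 10.** *Let $\alpha=R(x_1,\dots,x_r)$, where $R$ is short and each $x_i$ is a bound variable or $k$. One can construct a set $\Sigma_\alpha$ of new letters and a conjunction of tests $\mathrm{Run}_\alpha$ with the following properties. For every $k$, and every word $w$ that satisfies $\mathrm{Range}_x$ for the bound variables $x$ of $\alpha$:*

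*(a) if $w$ satisfies $\mathrm{Run}_\alpha$, then $\alpha$ is true under $\nu_w$;*

*(b) if $\alpha$ is true under $\nu_w$ and $w$ has no letter of $\Sigma_\alpha$, then $ww'$ satisfies $\mathrm{Run}_\alpha$ for some $w'\in\Sigma_\alpha^*$.*

*Proof.* **Removing the control.** Take a VASS that witnesses that $R$ is short. Add a new initial state, with one loop incrementing each input counter and a transition to the old initial state. Subdivide transitions so that each joins two distinct states and changes every counter by at most one. Let $load_i$ be the transition of the $i$th new loop that performs the increment.

Now turn each state into a counter, decremented by the transitions that leave the state and incremented by those that enter it. Add a transition $start$ that increments the counter of the initial state, and a transition $stop$ that decrements that of the final state.

Call a sequence of transitions *valid* if it contains $start$ exactly once and leads from the zero vector to the zero vector without making a counter negative. In a valid sequence the state counters hold at most one token in total. So the valid sequences are exactly the accepting runs from the zero vector, enclosed between $start$ and $stop$.

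Consequently, $(n_1,\dots,n_r)\in R$ iff some valid sequence contains each $load_i$ exactly $n_i$ times. By shortness, there is an integer $D$ such that this sequence can be chosen of length at most $DN$ whenever all $n_i\le N$.

**The letters.** The condition $\mathrm{Bal}$ allows only $N$ increments, so we split every counter $c$ into copies $(c,1),\dots,(c,D)$. The set $\Sigma_\alpha$ contains the pairs $(\tau,\gamma)$, where $\tau$ is a transition and $\gamma$ maps counters to $\{1,\dots,D\}$. Such a letter applies the effect of $\tau$ on $c$ to the copy $(c,\gamma(c))$. The set $\Sigma_\alpha$ also contains one padding letter for each copy, and one further letter $\sharp$.

Let $Start$ and $Load_i$ be the sets of letters whose first component is $start$ and $load_i$, respectively. For a copy $(c,h)$, let $X_{c,h}$ consist of its padding letter and the letters that increment it. Let $Y_{c,h}$ consist of its padding letter and the letters that decrement it.

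The conjunction $\mathrm{Run}_\alpha$ consists of:

1. $\mathrm{Bal}(X_{c,h},Y_{c,h})$ for every copy $(c,h)$;
2. $|w|_{\{\sharp\}}=N$ and $|w|_{Start\cup\{\sharp\}}=N+1$;
3. for each $i$, the condition $|w|_{Load_i\cup\{\bar x_i\}}=N$ if $x_i$ is a bound variable, and $|w|_{Load_i\cup Start}=N$ if $x_i$ is $k$.

**Proof of (a).** Read off the transitions from the letters $(\tau,\gamma)$ in $w$. By condition 1, every copy stays non-negative and ends at zero. The same then holds for every counter, which is the sum of its copies. By condition 2, $start$ occurs exactly once. So the sequence is valid. By condition 3, the number of occurrences of $load_i$ is the value of $x_i$.

**Proof of (b).** Take a valid sequence of length at most $DN$ for the given values. Assign the $j$th increment and the $j$th decrement of each counter $c$ to the copy $(c,\lceil j/N\rceil)$. The $j$th increment precedes the $j$th decrement. So every copy stays non-negative, ends at zero, and is incremented at most $N$ times. Append padding letters until each $X_{c,h}$ has been used $N$ times, and then append $\sharp^N$. This is the required $w'$. ∎

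### C.3 Quantifiers

*Proof of Theorem 1, from right to left.* Let $\Phi(k)$ be as in Definition 3, with distinct bound variables. Give each occurrence $\alpha$ of an atom its own set $\Sigma_\alpha$. Apply the one-agent version of Lemma 9 to all the conjunctions $\mathrm{Range}_x$ and $\mathrm{Run}_\alpha$, and write $\chi[F]$ for the formula that expresses $F$.

Define a translation $tr$ that commutes with the Boolean connectives and satisfies
$$tr(\alpha)=\langle\Sigma_\alpha^*\rangle\,\chi[\mathrm{Run}_\alpha],\qquad tr(\exists x\le N\ \Psi)=\langle(x+\bar x)^*\rangle\big(\chi[\mathrm{Range}_x]\wedge tr(\Psi)\big).$$

Let $\Psi$ be an occurrence of a subformula. Suppose that $w$ uses only letters of the variables quantified above $\Psi$, and satisfies $\mathrm{Range}_x$ for each of these variables. Then $\mathcal M^k|_w,s\models tr(\Psi)$ iff $\Psi$ is true under $\nu_w$. This follows by induction on $\Psi$. Atoms are covered by Lemma 10. At a quantifier, the extensions that satisfy $\mathrm{Range}_x$ give $x$ exactly the values $0,\dots,N$, and leave the other values unchanged.

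Taking $\Psi=\Phi$ and $w=\varepsilon$ shows that the spectrum of $tr(\Phi)$ is $\{k:\Phi(k)\}$. ∎

**Lemma 11.** *Let $\alpha$ and $\beta$ be short Petri relations in the variables $k,x_1,\dots,x_m$. Then*
$$\{k:\exists x_1,\dots,x_m\le N\ (\alpha\wedge\neg\beta)\}$$
*is the spectrum of $\theta$ in a pointed model that can be computed from the two VASS and their constants.*

*Proof.* Let $\mathrm{Range}$ be the conjunction of all the conditions $\mathrm{Range}_{x_i}$, and let $\circ$ be a new letter. Apply the two-agent version of Lemma 9 to
$$F_1=\mathrm{Range}\wedge\mathrm{Run}_\alpha\wedge\big(|w|_{\{\circ\}}=N\big)\wedge\big(|w|_{\Sigma_\beta\cup\{\circ\}}=N\big),\qquad F_2=\mathrm{Range}\wedge\mathrm{Run}_\beta .$$

By Lemma 10, the assignments $\nu_w$ of the words satisfying $F_1$ are exactly the assignments in $\{0,\dots,N\}$ that make $\alpha$ true. To obtain a word for a given assignment, write the variable letters, then $\circ^N$, and then the word from Lemma 10(b).

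Let $w$ satisfy $F_1$. Then $w$ has no letter of $\Sigma_\beta$. So if $\beta$ is true under $\nu_w$, Lemma 10(b) gives an extension $ww'$ that satisfies $F_2$.

Conversely, suppose that some extension $ww'$ satisfies $F_2$. Both $w$ and $ww'$ satisfy $\mathrm{Range}$, so $w'$ contains no variable letter. Thus $\nu_{ww'}=\nu_w$, and $\beta$ is true under $\nu_w$ by Lemma 10(a).

Hence $[\Sigma^*]\neg\chi_2$ holds after $w$ iff $\beta$ is false under $\nu_w$. The lemma follows. ∎

## D Spectra with one alternation

A *counter machine* is a nondeterministic finite automaton whose steps increment a counter, decrement a positive counter, or test a counter for zero. It accepts by reaching a final state. The next lemma uses the zero test of [15].

**Lemma 12.** *For every counter machine $\mathcal C$, one can construct a short Petri relation $R_{\mathcal C}(x,B,S,T,U)$ with the following property. Whenever $U=BT$, the relation holds iff $\mathcal C$ has an accepting run on $x$ with at most $S$ steps, exactly $T$ zero tests, and all counter values at most $B$.*

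*Proof.* Give every counter $c$ a complementary counter $c'$, with $c+c'=B$ initially. Use three more counters, starting at $S$, $T$ and $2U$. By Lemma 6, we may treat all these initial values as inputs and impose the linear equations between them separately.

Increments and decrements of $c$ are mirrored on $c'$, so that $c+c'=B$ is preserved. Every simulated step decrements the $S$-counter. A zero test of $c$ also decrements the $T$-counter, and then runs two loops. The first moves units from $c'$ to $c$, and the second moves units from $c$ to $c'$. Every iteration of either loop decrements the $2U$-counter. When $\mathcal C$ accepts, the counters $c$, $c'$ and the $S$-counter may be emptied. Every accepting run has length linear in the input, with a computable constant.

A simulated test performs at most $2B$ iterations. It performs exactly $2B$ only if $c=0$ both before and after the test. An accepting run performs $T$ tests, with $2U=2BT$ iterations in total. So all of its tests are correct. Conversely, a run of $\mathcal C$ as in the statement is simulated by running all loops fully. ∎

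*Proof of Theorem 3(b).* Passing to one tape costs a factor polynomial in $n$, because the space is $O(n)$. After decreasing $\epsilon$, we may therefore assume that $\epsilon<1$ and that $A$ is accepted by a linear bounded automaton $Z$ in time $O(2^{(1-\epsilon)n})$. We let $Z$ first mark any leading zeros as unused, so that its answer does not depend on such padding. We regard its tape as a fixed number of binary tracks. The first track initially holds the input, and the others hold zeros. Fix an integer $r>2/\epsilon$.

**A counter machine.** We define $\mathcal C$ with inputs $(B,c_0,\dots,c_{r-1})$. It first checks that $B=2^\ell$ for some $\ell\ge1$, and that all $c_j<B$. It then simulates $Z$ on the $r\ell$-bit expansion of $\sum_jc_jB^j$.

Each track is cut into $r$ segments of $\ell$ bits, and each segment is stored as a number in its own counter. The index of the segment under the head is kept in the control. The offset $i$ of the head within that segment is stored as the number $2^i$.

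Reading a bit requires division by $2^i$, which is done by repeated subtraction. Writing a bit adds or subtracts $2^i$. Moving the head doubles or halves $2^i$, or passes to the adjacent segment at a boundary. Each of these operations takes $O(B)$ steps and uses values at most $B$. The same holds for the initial checks when they succeed.

**The formula.** Consider the following condition on $k$ and on numbers $B,S,T,U,c_j,g_j,h_j$:
$$\begin{gathered}h_0=k,\qquad h_r=0,\qquad h_j=c_j+g_j\ \text{ and }\ g_j=B\,h_{j+1}\quad(0\le j<r),\\ U=BT,\qquad R_{\mathcal C}\big((B,c_0,\dots,c_{r-1}),B,S,T,U\big).\end{gathered}\tag{8}$$
If (8) holds, then $k=\sum_jc_jB^j$, and $\mathcal C$ accepts by Lemma 12. So $k\in A$.

Conversely, let $k\in A$ be a positive number with $n$ bits. Put $B=2^{\lceil n/r\rceil}$, so that $B=O(k^{1/r})$ and $k<B^r$. Let the $c_j$ be the digits of $k$ in base $B$. The numbers $c_j,g_j,h_j$ are then at most $k$. There are fewer than $r$ padding zeros, so $\mathcal C$ has an accepting run with $S=O(Bk^{1-\epsilon})$ steps. Let $T\le S$ be its number of zero tests. Then
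$$U=BT=O(k^{1-\epsilon+2/r})=o(k).$$
For all sufficiently large $k\in A$, condition (8) therefore has a solution with all numbers at most $N$.

Let $\alpha$ be (8) with each product equation $z=xy$ replaced by $z\le xy$. Let $\beta$ be the disjunction of the corresponding inequalities $z+1\le xy$. Both are short by Lemmas 6 and 12, and (8) is equivalent to $\alpha\wedge\neg\beta$. Lemma 11 now gives a pointed model with the following property:
$$\text{the spectrum of }\theta\text{ is a subset of }A\text{ that omits only finitely many elements of }A.\tag{9}$$
This model can be computed from $Z$ and $r$.

Finally, for each omitted $a\in A$, add to $\alpha$ the disjunct "$k=a$ and all other variables are $0$". Since $\beta$ is false when these variables are $0$, Lemma 11 then gives a model in which the spectrum is exactly $A$. ∎

*Proof of Corollary 4.* Clearly 3 implies 2. Since $m^c$ can be computed from $m$ in linear space, Theorem 3(a) shows that 2 implies 1.

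Suppose that 1 holds. By counting configurations, $A$ is accepted in linear space and time $O(2^{\gamma n})$ for some $\gamma\ge1$. Let $c\ge3\gamma$. Given an $n$-bit number $k$, binary search finds $m$ with $m^c=k$, or shows that there is none, in polynomial time and linear space. The number $m$ has at most $\lceil n/c\rceil$ bits. So $\{m^c:m\in A\}$ is accepted in linear space and time $O(2^{n/2})$, and Theorem 3(b) gives 3.

For the last assertion, let $A$ be the set of binary codes of true quantified Boolean formulas. This set is context-sensitive and PSPACE-complete. By 3, the set $\{m^c:m\in A\}$ is a spectrum of $\theta$ for some $c$. It is PSPACE-hard by the reduction $m\mapsto m^c$, and it is in PSPACE by Theorem 3(a). ∎

*Proof of Theorem 5.* For each $k$, we can construct $\mathcal M^k$ and decide whether $\mathcal M^k,s\models\theta$ [1]. So the first problem is in $\Sigma^0_1$.

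Given a Turing machine, let $A$ be the set of numbers $k$ such that the machine halts on empty input within $n$ steps, where $n$ is the bit length of $k$. This set is infinite if the machine halts, and empty otherwise. We can compute a linear bounded automaton $Z$ that accepts $A$ in polynomial time. Taking $\epsilon=1/2$ and $r=5$, we can then compute a pointed model with property (9). In this model the spectrum of $\theta$ is non-empty iff the machine halts. So the first problem is $\Sigma^0_1$-complete.

The formula $[\Sigma^*](\chi_1\to\langle\Sigma^*\rangle\chi_2)$ is equivalent to $\neg\theta$. The second problem is therefore the complement of the first, and is $\Pi^0_1$-complete. ∎
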